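\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\fp}{\mathrm{FP}}
\newcommand{\secp}{\mathrm{SP}}
\newcommand{\soft}{\mathrm{SF}}
\newcommand{\bb}{\bar b}

\begin{document}
\title{Do Competitive Markets Still Converge to First-Price Auctions\\ When Some Bidders Can Tell the Auctions Apart?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paes Leme, Sivan and Teng showed that competing ad exchanges are driven to the first-price auction when every bidder uses one bid for all exchanges. We ask what happens if each bidder can, with probability $\sigma\in(0,1)$, tailor her bid to the auction. We assume i.i.d.\ values with a continuous positive density on $[0,1]$, no reserve prices, and symmetric bidding equilibria without overbidding. In a choice between first price and second price, first price remains strictly dominant. However, it can be beaten by a \emph{soft floor}. In an all-first-price market, a soft floor just under the top of the bid range is profitable for an exchange with market share below $(1-\sigma)/(1+\sigma)$, and unprofitable for one with a larger share. If some exchange is below this threshold and all soft floors are allowed, there is no equilibrium in which the exchanges run the same auction. For any given shares, arbitrarily few informed bidders therefore overturn convergence to first price.
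\end{abstract}

\section{Introduction}

The display ads market moved from second-price to first-price auctions in the years leading up to 2019. Before the move, many exchanges offered a format between the two, the \emph{soft floor}~\cite{YWZ13,Z19}. A winner who bids below the floor pays her bid. A winner who bids above it pays the larger of the floor and the second-highest bid.

Paes Leme, Sivan and Teng~\cite{PST20} explain the move by a game in which exchange $j$ holds a share $\lambda_j$ of the queries and chooses an auction. Their bidders are \emph{agnostic}: they use one bidding function, optimized for the average auction. Among auctions that always sell to the highest bidder, charge her at most her bid and charge losers nothing, the unique equilibrium is for every exchange to run first price. Soft floors belong to this class.

The authors of~\cite{PST20} acknowledge that sophisticated buyers bid differently at different exchanges. They argue that the model is justified as long as a significant fraction of buyers do not. In this paper we put that argument to the test. How many agnostic bidders does it take to eliminate the second-price auction? And how many informed bidders can the first-price equilibrium withstand?

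\paragraph{Key assumption: two kinds of bidders.} Each bidder is independently \emph{informed} with probability $\sigma$, and this is her private information. An informed bidder sees which auction is being run for the current query. The other bidders are agnostic. Values are i.i.d.\ with a continuous positive density on $[0,1]$, and there are no reserve prices. The case $\sigma=0$ is the model of~\cite{PST20}. At $\sigma=1$ the exchanges do not interact, and all soft floors are revenue equivalent~\cite{Z19}. In between, bidders with equal values place different bids and the allocation can be inefficient, so the constant-sum argument of~\cite{PST20} is unavailable. Our results hold for every symmetric bidding equilibrium without overbidding, and we prove that one always exists.

\paragraph{Second price still disappears.} If the choice is between first price and second price, first price is strictly dominant for all market shares and all $\sigma\in(0,1)$ (Theorem~\ref{thm:warm}). Any positive fraction of agnostic bidders is enough.

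\paragraph{First price is beaten by a soft floor.} Suppose that all exchanges run first price, and one of them introduces a soft floor slightly below the top of the bid range. We show that it gains if its share is below
\[
\lambda^*=\frac{1-\sigma}{1+\sigma},
\]
and loses if its share is above $\lambda^*$ (Theorem~\ref{thm:top}). The threshold depends neither on the value distribution nor on the number of bidders. With $m$ equal exchanges, the deviation pays whenever $0<\sigma<(m-1)/(m+1)$. It does not pay at $\sigma=0$ or at $\sigma=1$, so the gain comes entirely from mixing the two kinds of bidders.

The reason is that a soft floor discriminates between them. An informed bidder with a high value can bid that value and move ahead of her agnostic rivals. They cannot follow, since the same bid would be charged in full elsewhere. The exchange thus sells priority to the informed, while the displaced agnostic bidders keep paying their bids. The misallocation lowers total market revenue, and an exchange with a large share bears too much of this loss. The effect in Theorem~\ref{thm:top} is local, but for suitable two-bidder distributions a small exchange can raise its revenue by more than $14\%$ (Proposition~\ref{prop:size}).

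\paragraph{No common auction is stable.} Might the market settle on a common soft floor instead? It cannot settle on any floor inside the bid range, because every exchange would gain by raising its own floor a little (Theorem~\ref{thm:interior}). Hence, if some share is below $\lambda^*$, no profile in which all exchanges use the same floor is an equilibrium. This includes first price and second price (Corollary~\ref{cor:none}).

\paragraph{Related Work.} The closest work is~\cite{PST20}, from which we take the game between exchanges. Other accounts of competition among auction formats rest on different forces. Despotakis, Ravi and Sayedi~\cite{DRS21} attribute the move to first price to header bidding. Mazorra, Pan and Schlegel~\cite{MPS26} show that a second-price intermediary unravels when the same item is also sold through a first-price channel. Aggarwal, Perlroth, Schvartzman and Zhao~\cite{APSZ24} find that platforms competing for autobidders can prefer second price. Goke et al.~\cite{GWMS22} study empirically how bidders adapted to the change of format.

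Zeithammer~\cite{Z19} proved that soft floors have no effect on revenue with symmetric bidders, and that asymmetry does not automatically make them profitable. Bergemann et al.~\cite{BBCHNO25} show that they are profitable when bidders regret losing, and Chen, Nabi and Siniscalchi~\cite{CNS23} simulate them with learning bidders. We give a rationale with risk-neutral, ex ante symmetric bidders, which arises only under competition. The idea that a mixture of informed and uninformed buyers prevents sellers from settling on a common policy goes back to Varian~\cite{V80}. To our knowledge, the game of~\cite{PST20} has not been studied with such a mixture.

\paragraph{Organization.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:warm} compares first price with second price. Section~\ref{sec:soft} treats soft floors: the results are in Section~\ref{sec:results}, an example is in Section~\ref{sec:example}, and the proofs are in Section~\ref{sec:proofs}.

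\section{Notation and Model}\label{sec:model}

\subsection{The two-stage game}

There are $n\ge2$ bidders and $m\ge2$ exchanges, with shares $\lambda_j>0$ that sum to one. Values are drawn independently from a distribution $F$ whose density $f$ is continuous and positive on $[0,1]$. Each bidder is informed with probability $\sigma\in(0,1)$, independently of everything else, and is agnostic otherwise.

For $c\in[0,1]$, the auction $\soft_c$ gives the item to the highest bidder, breaking ties uniformly. It charges her $\min\{b_{(1)},\max\{c,b_{(2)}\}\}$, where $b_{(1)}\ge b_{(2)}$ are the two highest bids. Thus $\soft_0=\secp$ is the second-price auction and $\soft_1=\fp$ is the first-price auction.
\begin{itemize}
\item In the first stage, the exchanges simultaneously announce their floors. We call each distinct floor $c_k$ a \emph{format}, and write $\mu_k$ for the total share of the exchanges using it.
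\item In the second stage, a query arrives in format $k$ with probability $\mu_k$. Informed bidders observe $k$ and agnostic bidders do not. A bidder with value $v$ chooses a bid in $[0,v]$ to maximize her expected quasi-linear utility. (Higher bids are weakly dominated.)
\end{itemize}
A \emph{bidding equilibrium} is a symmetric, possibly mixed, Bayes--Nash equilibrium of the second stage. We write $\rev_k$ for the expected price in format $k$, which is the payoff per query of each exchange using it. An \emph{equilibrium of the market} is a pure Nash equilibrium of the first stage, for some selection of a bidding equilibrium at each profile. None of our results depends on the selection. It is convenient to allow a format with $\mu_k=0$, in which informed bidders must still bid optimally.

Our benchmark is the standard first-price auction. Its utility, bid and top bid are
\[
u^*(v)=\int_0^vF(t)^{n-1}dt,\qquad \beta(v)=v-\frac{u^*(v)}{F(v)^{n-1}},\qquad \bb=\beta(1)<1.
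\]
Its revenue $R$ is the expected second-highest value~\cite{M81}.

\subsection{Bidding equilibria}

Let $B_k$ be the distribution function of one bidder's bid in format $k$, and let $G_k=B_k^{n-1}$. When $B_k$ is continuous, the utility of bidding $b$ with value $v$ in format $k$ is
\begin{equation}\label{eq:pi}
\pi_k(v,b)=(v-b)G_k(b)+\int_{c_k}^{\max\{b,c_k\}}G_k(t)\,dt .
\end{equation}
In particular,
\begin{equation}\label{eq:raise}
\pi_k(v,b')-\pi_k(v,b)=\int_b^{b'}(v-t)\,dG_k(t)\qquad\text{for }c_k\le b\le b'.
\end{equation}
An informed bidder maximizes $\pi_k$, and an agnostic bidder maximizes $\sum_k\mu_k\pi_k$. Call the maxima $u_k(v)$ and $u_a(v)$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:exist}
A bidding equilibrium exists for all floors and shares. If the floors are fixed and the shares converge, then the revenues of any corresponding bidding equilibria converge, along a subsequence, to those of a bidding equilibrium for the limit shares.
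\end{lemma}

\begin{lemma}\label{lem:basic}
In every bidding equilibrium each $B_k$ is continuous. After a change on a null set, agnostic bidders use a function $a$ and informed bidders use functions $s_k$ that are strictly increasing, right-continuous, and optimal among all bids in $[0,1]$ for every $v\in[0,1)$. Put
\[
x_k(v)=G_k(s_k(v)),\qquad y_k(v)=G_k(a(v)),\qquad z_k(v)=\pi_k(v,a(v)).
\]
\begin{enumerate}
\item[(i)] $u_k(v)=\int_0^vx_k(t)\,dt$ and $u_a(v)=\sum_k\mu_kz_k(v)=\int_0^v\sum_k\mu_ky_k(t)\,dt$.
\item[(ii)] If $s_k(v)>c_k$ then $s_k(v)=v$. If $a(v)>\max_kc_k$ then $a(v)=v$.
\item[(iii)] If $z_k=u_k$ on $[0,w)$, then $a=s_k$, $x_k=F^{n-1}$ and $u_k=u^*$ on $[0,w)$. In particular, $\mu_k=1$ implies $\rev_k=R$.
\end{enumerate}
\end{lemma}

We only need to analyze profiles with two formats. We call them $L$ and $H$, with $c_L<c_H$. We also write $A(b)=(1-\sigma)\Pr[a(v)\le b]$, so that
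\begin{equation}\label{eq:rank}
B_k(s_k(v))=\sigma F(v)+A(s_k(v)).
\end{equation}

\section{Warm Up: First price against second price}\label{sec:warm}

We begin with the part of the conclusion of~\cite{PST20} that survives.

\begin{theorem}\label{thm:warm}
If the market consists of $\secp$ and $\fp$, both with positive share, then $\rev_{\secp}<R<\rev_{\fp}$ in every bidding equilibrium. Hence $\fp$ is strictly dominant when exchanges may only use these two auctions.
\end{theorem}

\begin{proof}
Here $L=\secp$ and $H=\fp$. Nobody overbids, so $\rev_L\le R$, and equality requires $a(v)=v$ almost everywhere. But suppose an agnostic bidder with value $v>0$ lowers her bid from $v$ to $v-\epsilon$. She gains at least $\epsilon F(v-\epsilon)^{n-1}$ in $H$, and loses at most $\epsilon(G_L(v)-G_L(v-\epsilon))=o(\epsilon)$ in $L$. So $\rev_L<R$.

Next we show that $a\ge s_H$. Suppose $v'<v$ and $b=s_H(v')>a(v)$. Agnostic bidders with values just above $v$ bid between $a(v)$ and $b$, so $G_H(b)>G_H(a(v))$. In $H$, value $v'$ weakly prefers $b$ to $a(v)$, and therefore value $v$ strictly prefers it. Since $b<v$, value $v$ also weakly prefers $b$ in $L$, by~\eqref{eq:raise}. This contradicts the optimality of $a(v)$. So $a(v)\ge s_H(v')$, and we let $v\downarrow v'$.

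By~\eqref{eq:rank} we now have $x_H\le F^{n-1}$, so $u_H\le u^*$. Therefore
\[
(v-\beta(v))\,G_H(\beta(v))\le u_H(v)\le u^*(v)=(v-\beta(v))\,F(v)^{n-1}.
\]
Thus $B_H(\beta(v))\le F(v)$. The bids in $H$ stochastically dominate the benchmark bids, and $\rev_H\ge R$.

If $\rev_H=R$, then $B_H\circ\beta=F$ and the display holds with equality. This gives $s_H=\beta$, and then $a=\beta$. Let an agnostic bidder with value $v\in(0,1)$ bid $\beta(v+\epsilon)$ instead. In $H$ she loses $\int_v^{v+\epsilon}(F(v+\epsilon)^{n-1}-F(t)^{n-1})\,dt=O(\epsilon^2)$. In $L$ she passes an agnostic mass of order $\epsilon$, and gains $\Omega(\epsilon)$ by~\eqref{eq:raise}. This is a contradiction, so $\rev_H>R$.

Finally, fix the choices of the other exchanges. Choosing $\fp$ earns at least $R$, with equality only if they all use $\fp$. Choosing $\secp$ earns at most $R$, with equality only if they all use $\secp$.
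\end{proof}

\paragraph{Why this does not extend to soft floors.} The proof works because a second-price exchange pushes agnostic bidders ahead of informed bidders at the first-price exchanges. A high soft floor turns out to push them behind.

\section{Auctions with soft floors}\label{sec:soft}

\subsection{Main results}\label{sec:results}

A common floor $c\ge\bb$ is compatible with ordinary first-price bidding, since no benchmark bid exceeds it. Our main theorem describes what happens when part of such a market lowers its floor just into the bid range. The case $c_H=1$ is the first-price auction itself.

\begin{theorem}\label{thm:top}
Fix $\mu_L\in(0,1)$ and $c_H\in[\bb,1]$, and let $c_L=\bb-\delta$. As $\delta\downarrow0$, uniformly over bidding equilibria,
\begin{align*}
\rev_L&=R+K\Big(\frac{1-\sigma}{\mu_L}-(1+\sigma)\Big)\delta^3+o(\delta^3),\\
\rev_H&=R-K(1+\sigma)\,\delta^3+o(\delta^3),
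\end{align*}
where $K=\dfrac{n(1-\sigma)}{6(n-1)^2\sigma^3(1-\bb)^3f(1)}>0$.
\end{theorem}

The first coefficient is positive exactly when $\mu_L<\lambda^*$. The second is always negative, so one adopter of the soft floor hurts every first-price exchange. This determines the equilibria of the game between the two auctions.

\begin{corollary}\label{cor:binary}
Suppose exchanges may only use $\fp$ or $\soft_{\bb-\delta}$, where $\delta>0$ is small enough given $F$, $n$, $\sigma$ and the shares. Then every exchange using the soft floor is a strict equilibrium of the market. If $\min_j\lambda_j<\lambda^*$, it is the only equilibrium. If $\min_j\lambda_j>\lambda^*$, there is exactly one other, in which every exchange uses $\fp$.
\end{corollary}

When all floors are available, however, a common floor inside the bid range is unstable for all market shares.

\begin{theorem}\label{thm:interior}
Fix $\mu_L\in(0,1)$ and $c_L\in(0,\bb)$, and let $c_H=c_L+\delta$. For all small enough $\delta>0$, every bidding equilibrium has $\rev_H>R$.
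\end{theorem}

\begin{corollary}\label{cor:none}
Suppose exchanges may use any floor in $[0,1]$. A common floor $c<\bb$ is never an equilibrium of the market. If $\min_j\lambda_j<\lambda^*$, then no common floor is an equilibrium.
\end{corollary}

The threshold $\lambda^*$ is exact for floors near $\bb$. When every share exceeds $\lambda^*$, we do not know whether a much lower floor can be a profitable deviation from first price. We also leave open whether the game with all floors has equilibria in which exchanges use different floors.

\subsection{An example study with two bidders and rare high values}\label{sec:example}

The gain in Theorem~\ref{thm:top} is of third order in $\delta$. The following example shows where the gain comes from, and that it can be a constant fraction of revenue. At $\sigma=1/3$ the fraction $\sigma(1-\sigma)^2$ below equals $4/27$.

\begin{proposition}\label{prop:size}
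Let $n=2$ and $\epsilon>0$. There are a distribution $F$ and a floor $c$ with the following property. An exchange with a small enough share that runs $\soft_c$, while all others run $\fp$, earns at least $(1+\sigma(1-\sigma)^2-\epsilon)R$ in every bidding equilibrium.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:exist} it suffices to prove the bound, with $\epsilon/2$ in place of $\epsilon$, for $\mu_L=0$. Then $a=\beta$ by Lemma~\ref{lem:basic}(iii). By Lemma~\ref{lem:below} below, informed bidders in $L$ bid $\beta(v)$ below some value $v_0\ge c$ and truthfully above it, where $u^*(v_0)=\int_c^{v_0}B_L(t)\,dt$.

For small $p$, choose $F$ with $F(p^3)=1-p$ and $F(1-p)=1-p+p^3$. Call a value \emph{high} if it exceeds $p^3$, and define its \emph{depth} as $d=(1-F(v))/p\in[0,1]$. Since $\beta(v)$ is the mean of the values below $v$, a high value has $\beta(v)=p(1-d)+O(p^2)$. Also $R=p^2+O(p^3)$.

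Fix $\tau\in(0,1)$ and set $c=(1-\sigma\tau)p$. Let $T=1-F(v_0)\le p$. On $[c,v_0]$ we have $B_L(t)=1-\sigma T-(1-\sigma)\Pr[\beta(v)>t]$, and the last term integrates to $O(p^2)$. Moreover $u^*(v_0)=(1-p)v_0+O(p^2)$. The equation for $v_0$ becomes
\[
(p-\sigma T)\,v_0=(1-\sigma\tau)p+O(p^2).
\]
As $v_0\le1$, this gives $T\le\tau p+O(p^2)$. Hence $v_0\ge1-p$, and then $T=\tau p+O(p^2)$.

With probability $(\sigma T)^2$ both bidders bid truthfully, and the price is $1-O(p)$. If exactly one value is high, the price is the smaller of $c$ and that bidder's bid. All other events contribute $O(p^3)$. So, as $p\to0$,
\begin{align*}
\frac{\rev_L}{R}\to{}&\sigma^2\tau^2+2\sigma\Big(\tau(1-\sigma\tau)+\int_\tau^1(1-t)\,dt\Big)+2(1-\sigma)\int_0^1\min\{1-t,\,1-\sigma\tau\}\,dt\\
={}&1+\sigma(1-\sigma)^2\tau^2 .
\end{align*}
Take $\tau$ close to one and then $p$ small.
\end{proof}

\subsection{Proof of the results in Section~\ref{sec:results}}\label{sec:proofs}

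Once the deviating exchange has a positive share, the agnostic bidders react, and so do the informed bidders at every other exchange. We do not solve for their bids. Instead we determine the \emph{order} of the bids accurately enough to compute utilities, and we recover revenue as welfare minus utility.

Since the item is always sold, $\int(\sigma x_k+(1-\sigma)y_k-F^{n-1})\,dF=0$. So for any constant $v_0$,
\begin{equation}\label{eq:account}
\frac{\rev_k-R}{n}=\int_0^1(v-v_0)\big(\sigma x_k+(1-\sigma)y_k-F^{n-1}\big)dF-\int_0^1\big(\sigma u_k+(1-\sigma)z_k-u^*\big)dF .
\end{equation}
Define three thresholds, with the convention $\inf\emptyset=1$:
\[
v_0=\inf\{v:s_L(v)>c_L\},\qquad v_H=\inf\{v:s_H(v)>c_H\},\qquad v_a=\inf\{v:a(v)>c_H\}.
\]
By Lemma~\ref{lem:basic}(ii) and right-continuity, each bidding function is truthful from its threshold on. The first lemma shows that nothing changes below $v_0$.

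\begin{lemma}\label{lem:below}
Let $0<c_L<\bb$ and $\mu_H>0$. Then $a=s_L=s_H=\beta$ on $[0,v_0)$, and $u_a=u_L=u_H=u^*$ on $[0,v_0]$. Moreover $c_L\le v_0\le\beta^{-1}(c_L)<1$, both $v_a$ and $v_H$ are at least $v_0$, and
\begin{equation}\label{eq:star}
u^*(v_0)=\int_{c_L}^{v_0}G_L(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $v<v_0$, so that $s_L(v)\le c_L$. If $x_L(v)>x_H(v)$, then $b=s_L(v)$ exceeds $s_H(v)$ by~\eqref{eq:rank}. Thus $B_H(b)\ge\sigma F(v)+A(b)=B_L(b)$, and $u_H(v)\ge\pi_H(v,b)\ge u_L(v)$.

If $x_H(v)>x_L(v)$, then $b=s_H(v)$ exceeds $s_L(v)$. On $[s_L(v),b]$ we have $B_L\ge\sigma F(v)+A\ge B_H$. Since $s_L(v)\le c_L<c_H$, formula~\eqref{eq:pi} gives $u_L(v)\ge\pi_L(v,b)\ge u_H(v)$.

So $D=u_L-u_H$ satisfies $DD'\le0$ almost everywhere on $[0,v_0]$, and $D(0)=0$. Hence $u_L=u_H$ and $x_L=x_H$ on $[0,v_0)$. For $0<v<v_0$, the expected price conditional on winning is therefore the same in both formats. In $L$ it is $s_L(v)<c_H$. In $H$ it is $s_H(v)$ if $s_H(v)\le c_H$, and at least $c_H$ otherwise. So $s_H(v)=s_L(v)$.

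A single bid is now optimal in both formats, and the agnostic bidder can place it. As $\mu_H>0$, this forces $z_H=u_H$ on $[0,v_0)$. Lemma~\ref{lem:basic}(iii) shows that all three utilities equal $u^*$ and all three bids equal $\beta$.

These bids are at most $c_L$, so $v_0\le\beta^{-1}(c_L)$ and $v_a,v_H\ge v_0$. For $v>v_0$ we have $v=s_L(v)>c_L$, so $v_0\ge c_L$. Finally, \eqref{eq:star} is the equation $u_L(v_0)=\pi_L(v_0,v_0)$.
\end{proof}

From now on $\mu_L,\mu_H>0$. Asymptotic notation is uniform over bidding equilibria. It may depend on $F$, $n$, $\sigma$, the shares and a positive lower bound on $c_L$.

The \emph{height} of a value $v\ge v_0$ is $h=h(v)=F(v)-F(v_0)$. Put $h_a=h(v_a)$ and $h_H=h(v_H)$. The \emph{rank} of a bid $b$ in format $k$ is $B_k(b)-F(v_0)$. A bidder's \emph{displacement} is the rank of her bid minus her height. It is zero when the allocation is efficient.

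\begin{lemma}\label{lem:sort}
Let $0<c_L<\bb$ and $v_1\in[\max\{v_a,v_H\},1]$, and suppose that $T=h(v_1)>0$ is small enough. The following hold for values in the window $[v_0,v_1)$.
\begin{enumerate}
\item[(a)] All ranks lie in $[0,T]$. Each of $u_L,u_H,z_L,z_H$ equals $u^*+O(T^2)$. Any bid $a(v)$ or $s_H(v)$ that is at most $c_H$ is also at most $v_0-\gamma$, where $\gamma=u^*(c_L)/2$.
\item[(b)] Let $v_*=\inf\{v:a(v)>c_L\}$. Then $0\le h_a-h(v_*)=O(T^2)$. For $v\in[v_0,v_*)$,
\[
B_L(a(v))=F(v_0)+(1-\sigma)h,\qquad 0\le B_H(a(v))-B_L(a(v))=O(T^2).
\]
\item[(c)] Outside a set of heights of measure $O(T^2)$, the displacements are as follows, up to $O(T^2)$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & format $L$ & format $H$\\
\midrule
informed, $h<h_H$ & $(1-\sigma)(h_a-h)^+$ & $(1-\sigma)(h_a-h)$\\
informed, $h>h_H$ & $(1-\sigma)(h_a-h)^+$ & $(1-\sigma)(h_a-h)^+$\\
agnostic, $h<h_a$ & $-\sigma h$ & $-\sigma h$\\
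agnostic, $h>h_a$ & $0$ & $\sigma(h_H-h)^+$\\
\bottomrule
\end{tabular}
\end{center}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A bidder in the window beats all values below $v_0$. She loses to all values above $v_1$, since these bid truthfully. So ranks lie in $[0,T]$, and winning probabilities are $F^{n-1}+O(T)$. As $v_1-v_0=O(T)$, Lemma~\ref{lem:basic}(i) shows that $u_L$, $u_H$ and $u_a$ equal $u^*+O(T^2)$. Since $z_k\le u_k$ and $\mu_Lz_L+\mu_Hz_H=u_a$, the same holds for each $z_k$. In other words, agnostic bids are nearly optimal in each format separately. Finally, a bid $b\le c_H$ as in the statement satisfies $v-b\ge\pi_H(v,b)\ge u^*(c_L)-O(T^2)$, so $b\le v_0-\gamma$.

(b) Let $v\in(v_*,v_a)$. By (a), all agnostic bidders with values in $(v,v_a)$ bid in $(a(v),v_0-\gamma]$. By~\eqref{eq:raise},
\[
O(T^2)\ge\pi_L(v,v)-z_L(v)\ge\gamma\big(G_L(v_0-\gamma)-G_L(a(v))\big)=\Omega(h_a-h(v)).
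\]
This bounds $h_a-h(v_*)$.

Now let $v\in[v_0,v_*)$. In $L$, the bid $a(v)\le c_L$ beats exactly those informed bidders whose values are below $v_0$. This gives $B_L(a(v))$. In $H$ it beats at least the same bidders. Furthermore,
\[
(v-a(v))\big(G_H(a(v))-G_L(a(v))\big)=z_H(v)-z_L(v)=O(T^2),
\]
and $v-a(v)\ge\gamma$. This gives the last estimate.

(c) By (a), a truthful bidder in the window beats every non-truthful bidder. She also beats the truthful bidders of smaller height, and nobody else. This gives all entries for truthful bids exactly. The third row follows from (b).

There remains an informed bidder in $H$ with $h<h_H$. For $v\in[v_0,v_*)$, the difference $B_H(a(v))-B_L(a(v))$ is the mass of informed bidders with values above $v_0$ who bid at most $a(v)$ in $H$. By (b), unless her height is $O(T^2)$, she beats all agnostic values below $v_*$. She loses to those above $v_a$. Her rank is therefore $\sigma h+(1-\sigma)h_a+O(T^2)$.
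\end{proof}

A displacement $r$ changes the winning probability by $(n-1)F(v_0)^{n-2}r+O(T^2)$. In the window, $dv=(1+o(1))\,dh/f(v_0)$ as $T\to0$. Put $\kappa=(n-1)F(v_0)^{n-2}/f(v_0)$. Lemma~\ref{lem:basic}(i) then gives, for $u\in\{u_L,u_H,u_a\}$ and $v\in[v_0,v_1]$,
\begin{equation}\label{eq:env}
u(v)-u^*(v)=\kappa\int_0^{h(v)}r(t)\,dt+o(T^2).
\end{equation}
Here $r(t)$ is the table entry at height $t$, averaged with weights $\mu_L,\mu_H$ in the case of $u_a$. The exceptional heights contribute only $O(T^3)$.

\begin{proof}[Proof of Theorem~\ref{thm:top}]
We first locate the window and compute the utilities. This determines total revenue. We then find how the utility of an agnostic bidder is divided between the two formats, which determines how revenue is divided.

\medskip\noindent\textit{\textbf{Step 1: Locate the window.}}
Take $v_1=1$, so that $T=1-F(v_0)>0$. Note that
\begin{equation}\label{eq:ustar}
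u^*(v)=v-\bb+\int_v^1\big(1-F(t)^{n-1}\big)dt .
\end{equation}
By~\eqref{eq:star}, $u^*(v_0)\le v_0-\bb+\delta$. So $v_0\to1$ and $T\to0$ as $\delta\to0$, and Lemma~\ref{lem:sort} applies.

In $H$, a bid $b>c_H\ge\bb$ yields at most $(v-\bb)G_H(b)$. By Lemma~\ref{lem:sort}(a) and~\eqref{eq:ustar}, every equilibrium bid in the window yields at least $v-\bb-O(T^2)$. So an equilibrium bid $b>c_H$ has $1-B_H(b)=O(T^2)$. It follows that
\begin{equation}\label{eq:heights}
h_a,\ h_H,\ h(v_*)=T-O(T^2).
\end{equation}
Thus $B_L=1-\sigma T-O(T^2)$ on $[c_L,v_0]$, and~\eqref{eq:star} reads
\[
v_0-\bb+O(T^2)=(v_0-\bb+\delta)\big(1-(n-1)\sigma T+O(T^2)\big).
\]
Therefore
\begin{equation}\label{eq:T}
T=(1+o(1))\,\frac{\delta}{(n-1)\sigma(1-\bb)} .
\end{equation}

\medskip\noindent\textit{\textbf{Step 2: Compute the utilities.}}
By~\eqref{eq:heights} and Lemma~\ref{lem:sort}(c), with the errors allowed there, the displacement in both formats is $(1-\sigma)(T-h)$ for informed bidders and $-\sigma h$ for agnostic bidders. By~\eqref{eq:env}, for $k\in\{L,H\}$,
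\begin{equation}\label{eq:utils}
u_k-u^*=\kappa(1-\sigma)\Big(Th-\frac{h^2}2\Big)+o(T^2),\qquad u_a-u^*=-\kappa\sigma\frac{h^2}2+o(T^2).
\end{equation}

\medskip\noindent\textit{\textbf{Step 3: Divide the agnostic utility between the formats.}}
We claim that, in $H$, value $v_0$ is almost indifferent among the agnostic bids:
\begin{equation}\label{eq:flat}
\pi_H(v_0,a(v))=u^*(v_0)+O(T^3)\qquad\text{for all }v\in[v_0,v_*).
\end{equation}
The upper bound holds because $u_H(v_0)=u^*(v_0)$. For the lower bound, let $b=a(v)$ and $e=B_H(b)-B_L(b)=O(T^2)$. Define $w$ by $\sigma h(w)=e$, and put $b'=s_H(w)$. Informed bidders with values above $w$ bid more than $b$ in $H$, so $b'\ge b$. By~\eqref{eq:heights}, $w<v_H$. Hence $b'\le c_H$, and $b'<v_0$ by Lemma~\ref{lem:sort}(a). Also
\[
B_L(b')\ge\sigma F(v_0)+A(b')=B_H(b')-e .
\]
Let $\Delta(t)=\pi_H(v,t)-\pi_L(v,t)$ and $g(t)=B_H(t)^{n-1}-(B_H(t)-e)^{n-1}$. By~\eqref{eq:pi},
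\[
\Delta(b)=(v-b)g(b),\qquad \Delta(b')\le(v-b')g(b')\le(v-b)g(b').
\]
Since $B_H(b')-B_H(b)\le T$, we have $g(b')-g(b)=O(eT)$. Thus $\Delta(b')-\Delta(b)\le O(T^3)$. The agnostic bidder maximizes $\pi_H(v,\cdot)-\mu_L\Delta(\cdot)$ at $b$, so
\[
\pi_H(v,b)-\pi_H(v,b')\ge-O(T^3).
\]
As $G_H(b)\le G_H(b')$, the left side does not decrease when $v$ is replaced by $v_0$. Finally, $w-v_0=O(T^2)$ gives
\[
\pi_H(v_0,b')=u_H(w)-(w-v_0)x_H(w)=u^*(v_0)-\int_{v_0}^w\big(x_H(w)-x_H(t)\big)dt=u^*(v_0)-O(T^3).
\]
This proves~\eqref{eq:flat}.

For $v\in[v_0,v_*)$, the rank of $a(v)$ in $H$ is $(1-\sigma)h+O(T^2)$. So~\eqref{eq:flat} yields
\begin{equation}\label{eq:zH}
z_H(v)-u^*(v)=\int_{v_0}^v\big(y_H(v)-F(t)^{n-1}\big)dt+O(T^3)=\kappa\Big(\frac12-\sigma\Big)h^2+o(T^2).
\end{equation}
Combining this with~\eqref{eq:utils} and $u_a=z_H-\mu_L(z_H-z_L)$, we get
\begin{equation}\label{eq:wedge}
z_H(v)-z_L(v)=\frac{\kappa(1-\sigma)}{2\mu_L}\,h^2+o(T^2).
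\end{equation}

\medskip\noindent\textit{\textbf{Step 4: Add up.}}
Both integrands in~\eqref{eq:account} vanish below $v_0$. In the window they are $O(T^2)$, so the exceptional heights contribute $O(T^4)$. For either format, the first integral is
\[
\kappa\sigma(1-\sigma)\int_0^Th(T-2h)\,dh+o(T^3)=-\kappa\sigma(1-\sigma)\frac{T^3}6+o(T^3).
\]
By~\eqref{eq:utils} and~\eqref{eq:zH}, the second integral for $k=H$ is
\[
\kappa\sigma(1-\sigma)\frac{T^3}3+\kappa(1-\sigma)\Big(\frac12-\sigma\Big)\frac{T^3}3+o(T^3)=\kappa(1-\sigma)\frac{T^3}6+o(T^3).
\]
By~\eqref{eq:wedge}, the second integral for $k=L$ is smaller by $\kappa(1-\sigma)^2T^3/(6\mu_L)+o(T^3)$. With $Q=n\kappa(1-\sigma)T^3/6$, we conclude that
\[
\rev_H-R=-(1+\sigma)Q+o(T^3),\qquad \rev_L-\rev_H=\frac{1-\sigma}{\mu_L}\,Q+o(T^3).
\]
Since $\kappa\to(n-1)/f(1)$, equation~\eqref{eq:T} gives $Q=(1+o(1))K\delta^3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
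Fix exchange $j$, and let $\mu$ be the total share of the other exchanges that use the soft floor. We apply Theorem~\ref{thm:top} with $c_H=1$ and omit the $o(\delta^3)$ terms.

Suppose $\mu>0$. Using $\fp$ earns $R-K(1+\sigma)\delta^3$. The soft floor earns $R$ if $\mu+\lambda_j=1$. Otherwise it earns $K(1-\sigma)\delta^3/(\mu+\lambda_j)$ more than $\fp$. In both cases it is strictly better.

Suppose $\mu=0$. Then $\fp$ earns $R$. The soft floor is strictly better if $\lambda_j<\lambda^*$, and strictly worse if $\lambda_j>\lambda^*$. There are finitely many comparisons, so all of them hold for small $\delta$, and the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interior}]
The window is now in the interior of $[0,1]$. We show that it is short, and that it lowers the utility in $H$ of every higher value by an amount of second order. Take $v_1=\max\{v_a,v_H\}$ and $T=\max\{h_a,h_H\}$.

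\medskip\noindent\textit{\textbf{Step 1: Show that $0<T=O(\delta)$.}}
By~\eqref{eq:star}, $v_0-c_L\ge u^*(c_L)$. So $v_0-c_H$ is bounded below by a positive constant for small $\delta$. Bids above $c_H$ are truthful and come from values at least $v_0$, so no bid lies in $(c_H,v_0)$. On this interval $B_H-B_L=\sigma h_H$. Moreover,
\[
\int_{c_H}^{v_0}G_H(t)\,dt=\pi_H(v_0,v_0)\le u^*(v_0)=\int_{c_L}^{c_H}G_L(t)\,dt+\int_{c_H}^{v_0}G_L(t)\,dt .
\]
Hence $h_H=O(\delta)$, and in particular $v_H<1$. If $h_H=0$, then $s_H(v_0)=v_0$ and the inequality is an equality. This is impossible because $G_L>0$ on $[c_L,c_H]$. So $T>0$.

On $[v_H,1]$, truthful bidding is optimal in both formats. Therefore
\begin{equation}\label{eq:match}
u_a(v_1)=\mu_Lu_L(v_1)+\mu_Hu_H(v_1).
\end{equation}
Suppose $h_a>h_H$. Then~\eqref{eq:match} says that $\int_{v_0}^{v_a}\sum_k\mu_k(x_k-y_k)\,dv=0$. In $L$, at height $h<h_a$, the informed rank is $\sigma h+(1-\sigma)h_a$ and the agnostic rank is $(1-\sigma)h$. Their difference is at least $\sigma(1-\sigma)h_a$. In $H$ we have $x_H\ge y_H$ for $h>h_H$, and both ranks lie in $[0,h_a]$ for $h<h_H$. So $0\ge\Omega(h_a^2)-O(h_ah_H)$, which gives $h_a=O(h_H)$.

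In all cases $T=O(\delta)$, and Lemma~\ref{lem:sort} applies. Since $v_0\le\beta^{-1}(c_L)<1$, the mass $1-F(v_1)$ is bounded away from zero.

\medskip\noindent\textit{\textbf{Step 2: Compute the utilities at $v_1$.}}
Let $d=(h_H-h_a)^+$, so that $T=h_a+d$. By~\eqref{eq:env}, up to $o(T^2)$,
\begin{align*}
u_L(v_1)-u^*(v_1)&=\tfrac12\kappa(1-\sigma)\,h_a^2,\\
u_H(v_1)-u^*(v_1)&=\tfrac12\kappa(1-\sigma)\,(h_a^2-d^2),\\
u_a(v_1)-u^*(v_1)&=\tfrac12\kappa\sigma\,(\mu_Hd^2-h_a^2).
\end{align*}
Substituting in~\eqref{eq:match} gives $h_a^2=\mu_Hd^2+o(T^2)$. Hence $d=(1+o(1))\,T/(1+\sqrt{\mu_H})$, and
\[
u_H(v_1)-u^*(v_1)=-\tfrac12\kappa(1-\sigma)\mu_Ld^2+o(T^2).
\]

\medskip\noindent\textit{\textbf{Step 3: Add up.}}
Above $v_1$ everyone bids truthfully. There $x_H=y_H=F^{n-1}$ and $z_H=u_H$, and $u_H-u^*$ is constant. The window contributes $O(T^3)$ to~\eqref{eq:account}, and lower values contribute nothing. So
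\[
\rev_H-R=\frac{n\kappa(1-\sigma)\mu_L\,(1-F(v_1))}{2(1+\sqrt{\mu_H})^2}\,T^2+o(T^2),
\]
which is positive for small $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:none}]
Under a common floor $c$, every exchange earns $R$. If $c=0$, any exchange gains by moving to $\fp$, by Theorem~\ref{thm:warm}. If $0<c<\bb$, any exchange gains by raising its floor slightly, by Theorem~\ref{thm:interior}. If $c\ge\bb$, an exchange with $\lambda_j<\lambda^*$ gains by moving to $\bb-\delta$ for small $\delta$, by Theorem~\ref{thm:top}.
\end{proof}

\appendix
\section{Appendix}

A \emph{role} is either ``agnostic'' or ``informed in format $k$''. Following Milgrom and Weber~\cite{MW85}, we describe the strategy of a role by the joint law of value and bid.

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
First restrict bids to multiples of $1/N$. The bid distributions of the roles then lie in a product of simplices, and utilities depend continuously on them. Map each such profile to the set of profiles induced by mixed best replies. This correspondence has nonempty convex values. Its graph is closed, by weak-$*$ compactness of the bidding probabilities as functions of $v$. Kakutani's theorem gives a symmetric equilibrium on the grid.

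Now take a sequence of equilibria with fixed floors and convergent shares, either on grids with $N\to\infty$ or with unrestricted bids. Pass to a subsequence along which the law of each role converges weakly. Both claims follow once we show that the limit is an equilibrium and that revenues converge.

Suppose that the limit bids of some role have an atom at $b$. Values are atomless and nobody overbids. So there are $\eta,\rho>0$ such that, for every $\epsilon\in(0,\eta/2)$, the set
\[
S=\{(v,t):v>b+2\eta,\ |t-b|<\epsilon\}
\]
eventually has mass above $2\rho$ for this role. Far enough along the sequence, choose $(v,t)\in S$ such that $t$ is optimal for $v$, and a part of $S$ of mass at least $\rho$ has bids at least $t$.

Let this bidder move to a feasible bid in $[b+\epsilon,b+2\epsilon]$, and consider any format in which her role bids. The price of an existing win rises by at most $3\epsilon$, and every new win yields at least $\eta$. With probability at least $(\sigma(1-\sigma)\rho)^{n-1}$, all her rivals have the same role and lie in that part of $S$. On this event her winning probability rises from at most $1/2$ to $1$. She gains at least $\frac\eta2(\sigma(1-\sigma)\rho)^{n-1}-3\epsilon$, which is positive for small $\epsilon$. This is a contradiction.

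So the limit bid distributions are continuous. The distribution functions therefore converge uniformly, tie probabilities vanish uniformly, and utilities converge uniformly to the continuous functions~\eqref{eq:pi}. Hence the limit laws are carried by best replies. The price is a continuous function of the bids, so revenues converge as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Applied to a constant sequence, the preceding argument shows that equilibrium bids are atomless. By~\eqref{eq:pi}, $\pi_k(v,b)\le\pi_k(v,v)$ for $b>v$. So a bid that is optimal in $[0,v]$ is optimal in $[0,1]$.

The utility of a role has the form $vX(b)-P(b)$, where $X$ is $G_k$ or $\sum_k\mu_kG_k$. If $b$ and $b'$ are optimal for values $v<v'$, adding the two optimality inequalities gives
\begin{equation}\label{eq:mono}
X(b)\le X(b').
\end{equation}
There are countably many maximal nondegenerate intervals on which $X$ is constant, and each carries zero mass of the role's bids. Discard those bids and all non-optimal pairs. Then~\eqref{eq:mono} implies $b\le b'$. Both marginals are atomless, so the strategy agrees almost everywhere with a strictly increasing function. Its right-continuous version is optimal for every $v<1$, by continuity of the utility.

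(i) The maximal utility is a convex function of $v$ that vanishes at $0$. The winning probability of an optimal bid is a subgradient of it.

(ii) Suppose $c_k<s_k(v)<v$. By right-continuity, values just above $v$ bid in $(s_k(v),v)$. Then~\eqref{eq:raise} shows that bidding $v$ is strictly better. The same argument applies to $a$, in all formats at once.

(iii) Let $v'<v<v''$ lie in $[0,w)$. Since $a(v)$ is optimal in format $k$, \eqref{eq:mono} gives $x_k(v')\le G_k(a(v))\le x_k(v'')$. The function $x_k$ is strictly increasing and $v',v''$ are arbitrary, so both inequalities are strict. Thus $s_k(v')<a(v)<s_k(v'')$. It follows that $a=s_k$ at the continuity points of $s_k$ in $(0,w)$, and on all of $[0,w)$ by right-continuity. Now~\eqref{eq:rank} gives $x_k=F^{n-1}$, and (i) gives $u_k=u^*$. If $\mu_k=1$, this applies with $w=1$. Welfare and utilities are then those of the benchmark, so $\rev_k=R$.
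\end{proof}

\end{document}
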